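# ERROR ANALYSIS OF KRYLOV METHODS WITHOUT THE CONDITION NUMBER

Claude

*Autonomous unpublished manuscript*

**Abstract.** The norm of $A^{-1}$ on a Krylov space is compared with the largest quotient of best error and best residual encountered up to that step. For diagonalizable $A$ the two agree within an absolute constant times the squared condition number of the eigenvectors. This gives error bounds for BiCG, QMR, FOM, and GMRES that involve the ratio of the residual to the GMRES residual, but not the condition number of $A$. Variants cover defective matrices under a resolvent condition and, with a logarithmic loss, matrices whose field of values lies in a half-plane bounded by a line through the origin. The GMRES bound for diagonalizable matrices is attained, up to its prefactor, after a well-conditioned similarity transformation. An example shows that BiCG can have nearly optimal errors while FOM and GMRES lose almost the full condition number.

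**Key words.** Krylov subspace methods, error bounds, nonnormal matrices, best approximation, analytic capacity

**AMS subject classifications.** 65F10, 30C85

## 1. Introduction

We study how far the iterates of Krylov methods are from the solution of

$$Ax=b.$$

The matrix $A\in\mathbf C^{N\times N}$ is nonsingular and need not be normal. Norms are Euclidean, $\|b\|=1$, the starting vector is zero, and arithmetic is exact.

Hochbruck and Lubich [10] bounded the errors of BiCG, QMR, FOM, and GMRES by $\|A^{-1}P_m\|$ times the smallest possible residual norm, where $P_m$ is a projection that depends on the method. Since $P_m$ has rank $N-m$, this factor is at least the $(m+1)$st largest singular value of $A^{-1}$. Their comparison of the methods concerns residuals. For errors, even the choice between FOM and GMRES is described as unclear in [6]. The classical error bounds that avoid $\|A^{-1}\|$ are for Hermitian problems [8, 9, 15]. Work on non-Hermitian problems includes a best approximation result for BiCG under inf-sup conditions [2], a posteriori estimates [12], and error-reducing methods that use $A^*$ [13, 19].

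Here we determine by how much $A^{-1}$ can amplify a Krylov residual. With $K_m=\operatorname{span}(b,Ab,\dots,A^{m-1}b)$ and $K_0=\{0\}$, the amplification factor at step $m$ is

$$\mu_m=\max_{0\ne u\in K_{m+1}}\frac{\|A^{-1}u\|}{\|u\|}.$$

We compare it with the best residuals, the best errors, and their largest quotient:

$$\rho_k=\min_{y\in K_k}\|b-Ay\|,\qquad d_k=\min_{y\in K_k}\|x-y\|,\qquad \beta_m=\max_{0\le k\le m}\frac{d_k}{\rho_k}.$$

Let $A$ be diagonalizable, with an eigenvector matrix of condition number $\kappa_e$. Our main result is that, as long as $\rho_m>0$,

$$\beta_m\le\mu_m\le C\kappa_e^2\,\beta_m \tag{1.1}$$

with an absolute constant $C$. Nothing is assumed about the location of the eigenvalues. Every $x_m\in K_m$ therefore satisfies

$$\|x-x_m\|\le C\kappa_e^2\,\frac{\|b-Ax_m\|}{\rho_m}\,E_m,\qquad E_m=\rho_m\beta_m=\max_{0\le k\le m}\frac{\rho_m}{\rho_k}\,d_k. \tag{1.2}$$

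Thus the error is governed by the earlier best errors, each discounted by the residual reduction achieved since. In particular, any bound for the relative GMRES residual after $m$ steps that holds for all right-hand sides also bounds the relative error after $2m$ steps, up to the factor $C\kappa_e^2$.

Section 3 proves (1.1) and its variants for defective matrices. Section 4 derives the error bounds and shows in which sense they are sharp, and section 5 compares the Lanczos and Arnoldi methods. The bounds in (1.1) and (1.2) are not meant as stopping criteria: $E_m$ is unknown during the iteration, and we give no numerical value for $C$.

## 2. The methods

Let $n$ be the first index with $K_{n+1}=K_n$. Then $x\in K_n$, and $\rho_k$ and $d_k$ are positive and nonincreasing for $k<n$. We always take $m<n$. The Arnoldi vectors are numbered from zero, so that $Q_m=[q_0,\dots,q_{m-1}]$ is an orthonormal basis of $K_m$. Unit vectors $e_0,e_1,\dots$ are numbered in the same way.

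A Krylov method selects $x_m\in K_m$. Its residual $r_m=b-Ax_m$ and its error are $p(A)b$ and $p(A)x$, for a polynomial $p$ of degree at most $m$ with $p(0)=1$. GMRES minimizes $\|r_m\|$, and FOM makes $r_m$ orthogonal to $K_m$. BiCG makes $r_m$ orthogonal to the $m$th Krylov space of $A^*$ and a shadow vector $w$. QMR minimizes the norm of the coordinates of $r_m$ in the normalized Lanczos basis.

The method will enter our bounds only through

$$\omega_m=\|r_m\|/\rho_m .$$

For GMRES, $\omega_m=1$. For all four methods, with or without look-ahead, $\omega_m\le\|P_m\|$ by [10, (4.1)], and a computable bound for QMR is given in [10, (4.5)]. Since $r_m\in K_{m+1}$,

$$\|x-x_m\|\le\omega_m\,\rho_m\,\mu_m. \tag{2.1}$$

Applied to GMRES at the steps $k\le m$, this gives $d_k\le\rho_k\mu_m$. Hence, for every nonsingular matrix,

$$\beta_m\le\mu_m. \tag{2.2}$$

We need two more facts. For $j<n$, each $u\in K_{j+1}$ equals $s(A)b$ for a unique polynomial $s$ of degree at most $j$, and

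$$A^{-1}u-s(0)x\in K_j. \tag{2.3}$$

The vector $\ell_j=r_j^{\rm GMRES}/\rho_j^2\in K_{j+1}$ satisfies

$$\ell_j\perp AK_j,\qquad \ell_j^*u=s(0),\qquad \|\ell_j\|=1/\rho_j. \tag{2.4}$$

## 3. The inverse on a Krylov space

Some restriction on $A$ is needed to reverse (2.2), as an example in section 4 will show. We express it in terms of

$$S(z)=A(A-zI)^{-1}=I+z(A-zI)^{-1}.$$

A *crossing at scale $t$* is a path in the annulus $t\le|z|\le2t$ that joins the two boundary circles. Let $\nu\ge1$ and $0<\tau\le\infty$. We say that $A$ satisfies the *crossing condition* with constants $\nu,\tau$ if the following holds. For every crossing at a scale $t\le\tau$ and any four pairs of vectors $u_i,v_i$, some point $z$ of the crossing is not an eigenvalue of $A$ and satisfies

$$|v_i^*S(z)u_i|\le\nu\,\|u_i\|\,\|v_i\|,\qquad i=1,\dots,4. \tag{3.1}$$

There is a sufficient condition that can be read off the pseudospectra. It is enough that each of these annuli contain a Jordan curve around the origin on which $\|S(z)\|\le\nu$, because every crossing meets such a curve.

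**THEOREM 1.** *If $A$ satisfies the crossing condition with constants $\nu,\tau$, then*

$$\mu_m\le 210^2\,\nu^4\max(\beta_m,1/\tau).$$

*Proof.* We first derive an estimate for $v^*A^{-1}u$. It is then used twice: to locate the zeros of the best error polynomial, and to bound $\mu_m$.

(i) Let $k\le j\le m$. Write the error of the best approximation from $K_k$ as $f=p(A)x$, so that $\deg p\le k$, $p(0)=1$, $\|f\|=d_k$, and $f\perp K_k$. Let $u=s(A)b\in K_{j+1}$ and $v\in\mathbf C^N$ be unit vectors, and let

$$0<t\le\min\Big(\tau,\frac{\rho_j}{4\nu d_k}\Big). \tag{3.2}$$

We claim that

$$|v^*A^{-1}u|\le 3\nu/t\qquad\text{if } v\perp K_k,\ \text{ or if $p$ has no zero in } |z|\le2t. \tag{3.3}$$

Using the divided difference $s[\lambda,z]=(s(\lambda)-s(z))/(\lambda-z)$, define

$$F(z)=v^*s[A,z]\,b-\frac{s(z)}{p(z)}\,v^*p[A,z]\,b .$$

If $v\perp K_k$, the second term vanishes and $F$ is a polynomial. In both cases of (3.3), $F$ is therefore holomorphic in an open disk $D$ about the origin of radius greater than $2t$. Where $z$ is neither an eigenvalue nor a zero of $p$,

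$$F(z)=v^*(A-zI)^{-1}u-\frac{s(z)}{p(z)}\,v^*S(z)f. \tag{3.4}$$

To estimate $s/p$, put $\chi(z)=\ell_j^*S(z)b$. We have $S(z)s(A)b=A\,s[A,z]\,b+s(z)S(z)b$, and the first term on the right lies in $AK_j$. The same holds with $p$ in place of $s$. By (2.4),

$$s(z)\chi(z)=\ell_j^*S(z)u,\qquad p(z)\chi(z)=\ell_j^*S(z)p(A)b=1+z\,\ell_j^*S(z)f. \tag{3.5}$$

On any crossing at scale $t$, choose a point $z$ at which (3.1) holds for the pairs $(u,\ell_j)$, $(f,\ell_j)$, $(u,v)$, and $(f,v)$. By (3.2) and (3.5), $|p(z)\chi(z)|\ge1/2$. Hence $p(z)\neq0$ and $|s(z)/p(z)|\le2\nu/\rho_j$. Since $(A-zI)^{-1}=(S(z)-I)/z$, formula (3.4) gives

$$|F(z)|\le\frac{\nu+1}{t}+\frac{2\nu^2d_k}{\rho_j}\le\frac{5\nu}{2t}. \tag{3.6}$$

Suppose that $|F(0)|>5\nu/(2t)$, and consider the component of the open set $\{z\in D:|F(z)|>5\nu/(2t)\}$ that contains the origin. By the maximum principle it is not contained in $|z|\le2t$. It therefore contains a crossing at scale $t$, which contradicts (3.6). So $|F(0)|\le5\nu/(2t)$.

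Finally, $F(0)=v^*A^{-1}u-s(0)v^*f$, and $|s(0)v^*f|\le d_k/\rho_j\le1/(4\nu t)$. This proves (3.3).

(ii) Put $\beta=\max(\beta_m,1/\tau)$. For all $j,k\le m$ and all unit vectors $u\in K_{j+1}$ and $v\perp K_k$,

$$|v^*A^{-1}u|\le12\nu^2\beta\,\rho_k/\rho_j. \tag{3.7}$$

For $k\le j$ this is (3.3) with $t=\rho_j/(4\nu\beta\rho_k)$, which satisfies (3.2). For $k>j$, relations (2.3) and (2.4) give $|v^*A^{-1}u|=|s(0)v^*x|\le d_k/\rho_j\le\beta\rho_k/\rho_j$.

Now let $p$ be the best error polynomial for $k=m$, and let $\theta$ be a zero of $p$. Write $p(\lambda)=(1-\lambda/\theta)s(\lambda)$ and $u=s(A)b$. Then $0\ne u\in K_m$, and

$$A^{-1}u-u/\theta=p(A)x\perp K_m.$$

Thus $1/\theta$ is an eigenvalue of $Q_m^*A^{-1}Q_m$.

Partition this matrix according to the index sets

$$I_i=\{0\le k<m:\ 2^{-i-1}<\rho_k\le2^{-i}\},\qquad i\ge0,$$

some of which may be empty. By (3.7) with $k=\min I_i$ and $j=\max I_{i+h}$, the block in position $(i,i+h)$ has norm at most $a2^h$, where $a=24\nu^2\beta$. Its norm is also at most $\mu_m$.

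A diagonal similarity transformation multiplies this block by $2^{-h/2}$. Summing over the block diagonals of the transformed matrix, and defining the real number $h_0$ by $2^{h_0}=\mu_m/a$, we obtain

$$\frac1{|\theta|}\le\sum_{h\in\mathbf Z}\min\big(a2^{h/2},\mu_m2^{-h/2}\big)=\sqrt{a\mu_m}\sum_{h\in\mathbf Z}2^{-|h-h_0|/2}<35\nu\sqrt{\beta\mu_m}. \tag{3.8}$$

Here the last sum is at most $2/(1-2^{-1/2})<7$.

(iii) We may assume $\mu_m\ge\beta$. Then $t=1/(70\nu\sqrt{\beta\mu_m})$ satisfies (3.2) for $k=j=m$. By (3.8), $p$ has no zero in $|z|\le2t$. Hence (3.3) applies to all unit vectors $u\in K_{m+1}$ and $v\in\mathbf C^N$, and gives

$$\mu_m\le210\,\nu^2\sqrt{\beta\mu_m}.$$

This is the assertion. ∎

Even for a normal matrix, closely spaced eigenvalues may leave no room for a curve on which $\|S(z)\|$ is moderate. The crossing condition nevertheless holds with an absolute constant. This yields (1.1), and it allows an arbitrary defective part as well.

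**THEOREM 2.** *There is an absolute constant $C$ with the following property. Let $X^{-1}AX=\operatorname{diag}(\Lambda,B)$, where $\Lambda$ is diagonal and $B$ is arbitrary, and let $\kappa=\|X\|\,\|X^{-1}\|$. Then*

$$\mu_m\le C\big(\kappa^2\beta_m+\kappa\|B^{-1}\|\big).$$

*If the block $B$ is absent, the last term is omitted.*

*Proof.* We use three facts about analytic capacity, a monotone set function denoted here by $\operatorname{cap}$. In them, $c_1$ and $c_2$ are absolute constants.

1. Finite sets have capacity zero, and a compact connected set $\Gamma$ has $\operatorname{cap}\Gamma\ge\frac14\operatorname{diam}\Gamma$.
2. For Borel sets $Y_i$, $\operatorname{cap}\bigcup_iY_i\le c_1\sum_i\operatorname{cap}Y_i$.
3. If $g(z)=\sum_l a_l/(\lambda_l-z)$ with $\sum_l|a_l|\le1$, then the set of points $z\notin\{\lambda_l\}$ with $|g(z)|\ge\alpha$ has capacity at most $c_2/\alpha$.

The first is classical. The other two are due to Tolsa; see [17], [18, Theorem 6.1, Corollary 6.3, and Proposition 4.16], or the summary in [7, Theorem 2.1].

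Suppose first that $X=I$. Put $\tau=1/(4\|B^{-1}\|)$, or $\tau=\infty$ if $B$ is absent. For $|z|\le2\tau$ we have $\|(I-zB^{-1})^{-1}\|\le2$. For unit vectors $u_i,v_i$, and for $z$ on a crossing $\Gamma$ at scale $t\le\tau$ and outside the spectrum, it follows that

$$|v_i^*S(z)u_i|\le2+2t\,|g_i(z)|,$$

where $g_i$ is as in fact 3 and has its poles on the diagonal of $\Lambda$.

Let $\alpha=17c_1c_2/t$. The union of the spectrum and the four sets $\{|g_i|\ge\alpha\}$ has capacity at most $4t/17<t/4$, so it does not cover $\Gamma$. Hence the crossing condition holds with $\nu=2+34c_1c_2$, and Theorem 1 gives the result.

For general $X$, apply this to $X^{-1}AX$ and the normalized vector $X^{-1}b$, and mark the corresponding quantities by hats. The definitions give $\mu_m\le\kappa\hat\mu_m$ and $\hat\beta_m\le\kappa\beta_m$. ∎

*Remark.* The device of writing a polynomial as a quotient of Cauchy transforms, as in (3.5), and estimating it outside a set of small capacity comes from the theory of bounded point evaluations. See Thomson [16], Brennan [4], and Aleman, Richter, and Sundberg [1].

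For discretized convection–diffusion problems the eigenvectors are often very ill conditioned, but the field of values is under control. That case has an elementary proof.

**THEOREM 3.** *If the field of values of $A$ lies in a closed half-plane whose boundary passes through the origin, then*

$$\mu_m\le\Big(11+4\ln\frac{\|x\|}{E_m}\Big)\beta_m .$$

*Proof.* After multiplying $A$ by a number of modulus one, we may assume that $G=Q_n^*A^{-1}Q_n$ has a positive semidefinite Hermitian part. Put $\xi_i=q_i^*x$, and write $q_j=s_j(A)b$ and $\eta_j=s_j(0)$. From (2.3) and (2.4),

$$G_{ij}=\xi_i\eta_j\quad(i\ge j),\qquad d_k^2=\sum_{i\ge k}|\xi_i|^2,\qquad \rho_k^{-2}=\sum_{j\le k}|\eta_j|^2. \tag{3.9}$$

The first relation is the known structure of the inverse of a Hessenberg matrix [11]. Split the first $m+1$ columns of $G$ as $L+U$, where $L$ contains the entries with $i\ge j$. Then $\mu_m=\|L+U\|$.

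The part $L$ is covered by the weighted Hardy inequality [14], whose proof we recall. Telescoping in (3.9) gives

$$\sum_{j\le i}|\eta_j|^2\rho_j\le2/\rho_i,\qquad \sum_{i\ge j}|\xi_i|^2/d_i\le2d_j.$$

With $i'=\min(i,m)$ we have $1/\rho_{i'}\le\beta_m/d_i$. For $c\in\mathbf C^{m+1}$, the Cauchy–Schwarz inequality yields

$$\sum_i|\xi_i|^2\Big(\sum_{j\le i'}|\eta_jc_j|\Big)^2\le2\beta_m\sum_i\frac{|\xi_i|^2}{d_i}\sum_{j\le i'}\frac{|c_j|^2}{\rho_j}\le4\beta_m^2\|c\|^2.$$

Thus $\|L\|\le2\beta_m$, and this remains true if entries of $L$ are replaced by zero.

Let $R$ be the leading block of $G+G^*$ of order $m+1$. For $i<j\le m$ we have $U_{ij}=R_{ij}-\overline{L_{ji}}$. Since $R$ is positive semidefinite, its strictly upper triangular part has norm at most $\|R\|_F/\sqrt2\le\operatorname{tr}R/\sqrt2$. Therefore

$$\mu_m\le4\beta_m+\sqrt2\sum_{k\le m}|\xi_k\eta_k|. \tag{3.10}$$

Group the indices $k\le m$ according to $\mathrm e^{-i-1}<\rho_m/\rho_k\le\mathrm e^{-i}$, $i\ge0$. If the $i$th group runs from $k$ to $l$, its contribution to the sum in (3.10) is at most

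$$d_k/\rho_l\le\beta_m\min(\mathrm e,\mathrm e^{\sigma-i}),\qquad \sigma=\ln(\|x\|/E_m)\ge0.$$

The total is at most $(\mathrm e\sigma+\mathrm e^2/(\mathrm e-1))\beta_m$. Inserting this in (3.10) completes the proof. ∎

Examples can be built by reading (3.9) backwards. Let $G$ be nonsingular, let $\eta_0=1$, and suppose that

$$G_{ij}=G_{i0}\,\eta_j\quad(i\ge j),\qquad G_{j-1,j}\ne G_{j-1,0}\,\eta_j\quad(j\ge1). \tag{3.11}$$

Take $A=G^{-1}$ and $b=e_0$. The vectors $Ge_j-\eta_jGe_0$, $1\le j\le k$, form a basis of $\operatorname{span}(e_0,\dots,e_{k-1})$, and $A$ maps them to $e_j-\eta_jb$. By induction, this span is $K_k$, and $e_j=s_j(A)b$ with $s_j(0)=\eta_j$.

For instance, let $T=(2^{-|i-j|})$, whose eigenvalues lie in $[1/3,3]$. Form $G$ by adding $1/2$ to every entry of $T$ above the diagonal. The Hermitian part of $G$ is at least $(1/3-1/4)I$, and (3.11) holds with $\eta_j=2^j$. Here $\beta_m\le4/3$ and $E_m\ge2^{-m}$, whereas the vector $e_0+\dots+e_m$ shows that $\mu_m\ge m/4$. The logarithm in Theorem 3 is therefore necessary.

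## 4. Error bounds

The preceding results apply to all Krylov methods at once. To connect them with the usual convergence theory, let

$$\varphi_k=\max_{\|v\|=1}\ \min_{\deg p\le k,\ p(0)=1}\|p(A)v\|$$

be the worst-case relative GMRES residual.

**THEOREM 4.** *Let $x_m\in K_m$, for example the $m$th iterate of BiCG, QMR, FOM, or GMRES. Then*

$$\|x-x_m\|\le\omega_m\cdot\begin{cases}210^2\nu^4\max(E_m,\rho_m/\tau)&\text{for $A$ as in Theorem 1},\\[2pt] C\big(\kappa^2E_m+\kappa\|B^{-1}\|\rho_m\big)&\text{for $A$ as in Theorem 2},\\[2pt] \big(11+4\ln(\|x\|/E_m)\big)E_m&\text{for $A$ as in Theorem 3}.\end{cases}$$

*For every nonsingular $A$,*

$$E_m\le\min_{k\le m}\,\max\Big(d_k,\frac{\rho_m}{\rho_k}\|x\|\Big)\qquad\text{and}\qquad E_m\le\|x\|\max_{k\le m}\varphi_k\varphi_{m-k}. \tag{4.1}$$

*Proof.* The error bounds follow by inserting Theorems 1–3 in (2.1). The term $d_j\rho_m/\rho_j$ in the definition of $E_m$ is at most $d_k$ for $j\ge k$, and at most $\|x\|\rho_m/\rho_k$ for $j<k$. This proves the first inequality in (4.1). The second follows from $d_k\le\varphi_k\|x\|$ and $\rho_m\le\varphi_{m-k}\rho_k$, the latter obtained by restarting GMRES at step $k$. ∎

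We note four consequences.

(a) If $A$ is diagonalizable, then

$$\varphi_m\le\sup_{b}\frac{\|x-x_m^{\rm GMRES}\|}{\|x\|}\le C\kappa_e^2\,\varphi_{\lceil m/2\rceil}. \tag{4.2}$$

The lower bound holds for every Krylov method, since $\sup_b d_m/\|x\|=\varphi_m$. In the worst case, GMRES with twice as many steps thus matches the best approximation up to the factor $C\kappa_e^2$. If $\varphi_k\le c\gamma^k$ for all $k$, no doubling is needed: by (4.1), the relative error is at most $C\kappa_e^2c^2\gamma^m$.

(b) Let the field of values lie in a compact convex set that is not a point and does not contain the origin. Let $\phi$ map the exterior of this set conformally onto the exterior of the unit disk, fixing infinity, and put $\gamma=1/|\phi(0)|$. Beckermann [3] proved a bound that implies $\varphi_k\le3\gamma^k$. Since $\varepsilon(11+4\ln(1/\varepsilon))$ increases on $(0,1]$, we obtain

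$$\|x-x_m\|\le9\,\omega_m\big(11+4\ln\gamma^{-m}\big)\,\gamma^m\,\|x\|.$$

For GMRES, this bound on the relative error depends on $\gamma^m$ alone.

(c) The Arnoldi matrix $\widetilde H_m=Q_{m+1}^*AQ_m$ has $\sigma_{\min}(\widetilde H_m)\ge1/\mu_m$. For diagonalizable $A$, therefore,

$$\rho_m\le C\kappa_e^2\,\|x\|\,\sigma_{\min}(\widetilde H_m).$$

The GMRES least squares problem can become nearly singular only when the residual is correspondingly small, however close $A$ is to a singular matrix. This complements the conditioning results of Brown and Walker [5].

(d) Let $A$ be diagonalizable, and let $b$ have a nonzero component, however small, in the eigenspace of $\lambda$. Then $K_n$ contains an eigenvector for $\lambda$, and so $\mu_{n-1}\ge1/|\lambda|$. By (1.1) there is a step $k<n$ with

$$d_k\ge\frac{\rho_k}{C\kappa_e^2\,|\lambda|}.$$

At that step, no vector of the Krylov space escapes the amplification by $1/|\lambda|$.

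We turn to sharpness. The next result shows that a well-conditioned change of basis makes the GMRES error at least a fixed fraction of $E_m$, whatever the system.

**PROPOSITION 5.** *Let $A$ be nonsingular, $1\le m<n$, and $0<\varepsilon\le1$. There is a matrix $Z$ with $\|Z\|,\|Z^{-1}\|\le1+\varepsilon$ such that the $m$th GMRES iterate for the matrix $ZAZ^{-1}$ and the right-hand side $Zb$ has an error of norm at least*

$$\frac{\varepsilon}{1+\varepsilon}\,\rho_m\mu_m\ge\frac{\varepsilon}{1+\varepsilon}\,E_m.$$

*Proof.* Let $v=r_m^{\rm GMRES}/\rho_m$. Choose a unit vector $u\in AK_m$ that maximizes $\|A^{-1}u\|$, with its phase fixed so that $\operatorname{Re}\,(A^{-1}u)^*A^{-1}v\ge0$. The space $K_{m+1}$ is the orthogonal sum of $AK_m$ and the span of $v$. Hence $\mu_m^2\le\|A^{-1}u\|^2+\|A^{-1}v\|^2$, and

$$\|A^{-1}(v+\varepsilon u)\|\ge\varepsilon\mu_m.$$

Put $Z=I-\varepsilon uv^*$, so that $Z^{-1}=I+\varepsilon uv^*$. The residuals available for the transformed system are

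$$Z(\rho_mv+y)=\rho_mv-\varepsilon\rho_mu+y,\qquad y\in AK_m.$$

GMRES selects $y=\varepsilon\rho_mu$. Its error is $\rho_mZA^{-1}(v+\varepsilon u)$, and the bound follows with (2.2). ∎

This transformation changes each $d_k$ and $\rho_k$ by at most the factor $1+\varepsilon$, and $\kappa_e$ by at most $(1+\varepsilon)^2$.

The exponent of $\kappa_e$ in (1.1) and (1.2) cannot be lowered. For $M>1$ take

$$A^{-1}=\begin{bmatrix}1&M\\1&1\end{bmatrix},\qquad b=\begin{bmatrix}1\\0\end{bmatrix}.$$

The eigenvectors $(\pm\sqrt M,1)^T$ give $\kappa_e=\sqrt M$, and $E_1\le\|x\|=\sqrt2$. The first GMRES residual is $(1/2,1/2)^T$, so the error norm exceeds $\kappa_e^2/2$.

The doubling of steps in (4.2) is needed as well. Let $\varepsilon=2^{-l}$ and $A=\operatorname{diag}(\varepsilon,I+\frac12\Pi)$, where $\Pi$ is a cyclic shift of order greater than $2l$. The polynomial $(1-\lambda/\varepsilon)(1-\lambda)^{k-1}$ shows that $\varphi_k\le2^{l+2-k}$.

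Take $x=(1,e_0^T)^T$, without normalizing $b$, and let $l\le m\le2l-\log_2(24l)$. The polynomial $(1-\lambda)^m$ gives $\rho_m\le\frac52\varepsilon$. Write the GMRES polynomial as $p(\lambda)=\sum_i c_i2^i(\lambda-1)^i$. Then $\|c\|=\|p(I+\frac12\Pi)e_0\|\le2\rho_m\le5\varepsilon$, and

$$|p(\varepsilon)-1|\le\varepsilon\sum_i i\,2^i|c_i|\le6m\,2^{m-2l}\le\tfrac12 .$$

The first component of the error is $p(\varepsilon)$. So the relative error still exceeds $1/3$ after nearly $2l$ steps, although $\varphi_k$ is small shortly after step $l$.

## 5. Comparison of errors

Theorem 4 distinguishes the methods only by $\omega_m$, which is smallest for GMRES. The actual errors can be ordered the other way round. For BiCG, the adjoint Krylov space permits a direct comparison with $d_m$, in the spirit of [2] and for arbitrary nonsingular $A$.

**PROPOSITION 6.** *Suppose that BiCG performs $m$ steps without breakdown, with residuals $r_j=\pi_j(A)b$ and shadow residuals $\tilde r_j=\pi_j(A)^*w$. Let $\delta_j=|\tilde r_j^*r_j|/(\|\tilde r_j\|\,\|r_j\|)$ for $j<m$. Then*

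$$\|x-x_m^{\rm BiCG}\|\le\Big(1+\sum_{j<m}\frac1{\delta_j}\Big(1+\frac{\|\tilde r_m\|}{\|\tilde r_j\|}\Big)\Big)\,d_m .$$

*Proof.* Let $f$ be the error of the best approximation from $K_m$. For $j\le m$ we have $\pi_j(A)x-f\in K_m$. Since $\tilde r_m\perp K_m$,

$$\tilde r_j^*\pi_m(A)x=\tilde r_m^*\pi_j(A)x=\tilde r_m^*f.$$

Expand $\pi_m(A)x-f$ in the basis $r_0,\dots,r_{m-1}$ of $K_m$. Biorthogonality gives

$$x-x_m^{\rm BiCG}=f+\sum_{j<m}\frac{(\tilde r_m-\tilde r_j)^*f}{\tilde r_j^*r_j}\,r_j,$$

and the bound follows because $\|f\|=d_m$. ∎

The factor in this bound can be computed during the iteration. The last result shows that the Lanczos methods can be far more accurate than the Arnoldi methods, even with well-conditioned eigenvectors and the customary choice $w=b$.

**PROPOSITION 7.** *For every $N\ge3$ and $M\ge1$ there is a real system of dimension $N$, with positive eigenvalues, $\kappa_e\le4$, and $\operatorname{cond}(A)\le384M$, such that for $w=b$ and all $2\le m<N$,*

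$$\|x-x_m^{\rm BiCG}\|\le3\,d_m,\qquad \|x-x_m^{\rm QMR}\|\le(8+32M2^{-m})\,d_m,$$

*whereas*

$$\|x-x_m^{\rm FOM}\|\ge\frac Mm\,d_m,\qquad \|x-x_m^{\rm GMRES}\|\ge\frac Mm\,d_m .$$

*Proof.* With $T=(2^{-|i-j|})$ as above, put

$$u=(1,2,0,\dots,0)^T,\qquad h=\big(0,0,\tfrac12,\tfrac13,\dots,\tfrac1{N-1}\big)^T,$$

$$G=T+Muu^T,\qquad Z=I-e_1h^T,\qquad A=ZG^{-1}Z^{-1},\qquad b=e_0.$$

Since $Z^{-1}=I+e_1h^T$ and $\|h\|\le1$, both $Z$ and $Z^{-1}$ have norm at most 2. The eigenvalues of the symmetric matrix $G$ lie in $[1/3,\,3+5M]$. This gives the stated properties of $A$.

The matrix $G$ satisfies (3.11) with $\eta_j=2^j$. Hence $2^{-j}e_j=\pi_j(G^{-1})e_0$ for polynomials $\pi_j$ of degree $j$ with $\pi_j(0)=1$. Since $Z$ is unit upper triangular, $K_m=\operatorname{span}(e_0,\dots,e_{m-1})$. The entries of $x=ZGe_0$ with $i\ge2$ are $2^{-i}$, so that

$$2^{-m}\le d_m\le\tfrac2{\sqrt3}\,2^{-m}\qquad(m\ge2). \tag{5.1}$$

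Because $Ze_0=Z^Te_0=e_0$, the BiCG polynomials for $A$ are the conjugate gradient polynomials for $G^{-1}$ and $e_0$. These are the $\pi_j$, and there is no breakdown. The $j$th BiCG residual is $r_j=2^{-j}Ze_j$, and the error is $2^{-j}ZGe_j$. As $\|Te_j\|^2\le5/3$, its norm is at most $3\cdot2^{-j}$ for $j\ge2$, and at most $3\cdot2^{-j}+5M$ for $j=0,1$.

The QMR iterate is the convex combination of the BiCG iterates of index $j\le m$ with weights proportional to $\|r_j\|^{-2}$; see [20]. The $j$th weight is at most $\|r_m\|^2/\|r_j\|^2\le\frac54\,4^{j-m}$. The QMR error norm is therefore at most $\frac54\,4^{-m}(6\cdot2^m+25M)$. With (5.1), this proves the two upper bounds.

The residuals of the vectors in $K_m$ are exactly the $r\in K_{m+1}$ with $\zeta^Tr=1$, where $\zeta^T=(1,2,4,\dots)Z^{-1}$. The entries $\zeta_j=2^j+2h_j$ are positive, increasing, and at most $\frac54\,2^j$. The FOM residual is a positive multiple of $e_m$, and the GMRES residual is a positive multiple of $(\zeta_0,\dots,\zeta_m,0,\dots,0)^T$. Each thus has nonnegative entries whose sum is at least $1/\zeta_m$.

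The top row of $A^{-1}$ has the entries

$$1+M,\qquad \tfrac12+2M,\qquad 2^{-j}+(\tfrac12+2M)/j\quad(j\ge2).$$

Those with index $j\le m$ are at least $2M/m$. The top component of either error is therefore at least $\frac{8M}{5m}2^{-m}$, and (5.1) gives the lower bounds. ∎

In this example all four residual norms are of order $2^{-m}$. Yet at $m\approx\log_2M$ the errors of BiCG and QMR are within a fixed factor of the best possible, while those of FOM and GMRES exceed it by at least a constant times $\operatorname{cond}(A)/\log\operatorname{cond}(A)$. The comparison is at equal dimension of the Krylov space. A Lanczos step also requires a product with $A^*$.
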